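# A Homogeneity Threshold for Maximizing Coverage Functions in Constantly Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much homogeneity helps in parallel maximization under a cardinality constraint $k$. A function is $\mu$-homogeneous if no element is worth more than $(1+\mu)\mathtt{OPT}/k$. For weighted coverage functions on $n$ elements, with a universe of unrestricted size and a fixed curvature $\kappa\in(0,1]$, we determine when constantly many rounds of polynomially many value queries can beat the trivial ratio $1-\kappa$ by a constant. This is possible if and only if $\mu\le n^{-\Omega(1)}$.

The main result is a lower bound. With $r$ rounds and polynomially many exact queries, no algorithm beats $1-\kappa+\delta$ on $\delta$-homogeneous coverage functions, where $\delta=\mathrm{polylog}(n)\cdot n^{-1/(2\cdot4^r)}$. The hard functions have universes of quasi-polynomial size. In the other direction, for fixed $c,\epsilon>0$ and $\mu\le n^{-c}$, a polynomial-time algorithm obtains $1-\kappa/e-\epsilon$ in expectation in $O(1+1/(c\epsilon))$ rounds.

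## 1. Introduction

Coverage is a standard objective in summarization, recommendation and placement problems. Under a cardinality constraint $k$, the greedy algorithm approximates it within $1-1/e$ (Nemhauser et al., 1978), but takes $k$ sequential steps. *Adaptivity* counts the rounds an algorithm needs when it may evaluate the objective on polynomially many sets at once. For general monotone submodular functions, a constant approximation is possible in $O(\log n)$ rounds and requires $\Omega(\log n/\log\log n)$ rounds (Balkanski & Singer, 2018a).

Balkanski & Singer (2018b) proposed two properties to explain why sampling algorithms do better on data than in the worst case. *Curvature* $\kappa$ limits how far marginal values can fall. *Homogeneity* $\mu$ limits how valuable one element can be. Taking the $k$ best singletons gives a $1-\kappa$ approximation in one round, and they show that improving on this takes $\Omega(\log n/\log\log n)$ rounds.

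Their experiments, however, use a coverage objective and a sum of a coverage and an additive objective, while their hard functions are built from truncations that are not coverage functions. The difference matters for homogeneity. For general submodular functions, even $\mu=0$ does not remove the lower bound (Section 5). For a coverage function, small $\mu$ says that the optimal sets are almost disjoint, and all pairwise overlaps can be measured in one round. When $\mu=0$, that round already determines an optimal solution.

*How homogeneous must a coverage function be for a constant number of rounds to beat the $k$ best singletons?*

We show that polynomially small $\mu$ is necessary and sufficient. The following results concern weighted coverage functions with curvature $\kappa$, given by an exact value oracle. Query bounds are in terms of $n$, and the size of the universe is unrestricted.

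- **A lower bound for every number of rounds (Theorem 2).** No algorithm with $r$ rounds and $Q$ queries beats $1-\kappa+\delta$ on $\delta$-homogeneous functions, where
$$\delta=O\big((\log^2 n\log Q)^3\big)\cdot n^{-1/(2\cdot 4^r)}.$$
- **An algorithm (Theorem 1).** If $0<\mu\le\epsilon^{12}$, an expected ratio of $1-\kappa/e-O(\epsilon)$ is attainable in polynomial time and $O\big(1+\frac{\log n}{\epsilon\log(1/\mu)}\big)$ rounds.
- **The threshold (Corollary 1).** Fix $\kappa>0$. Constantly many rounds of polynomially many queries approach $1-\kappa/e$ if $\mu\le n^{-\Omega(1)}$. Otherwise they cannot beat $1-\kappa$ by any constant.

The threshold is exact, but our bounds on the number of rounds do not match. For $\mu=n^{-c}$ with $c$ small, they place it between $\Omega(\log(1/c))$ and $O(1/c)$. For polynomial $Q$, the hard functions have $2^{O(\log^3n)}$ points. We claim no lower bound for universes of polynomial size.

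The difficulty in the lower bound is that overlaps are visible. A large group of sets with a small union must overlap in pairs, so a naive layered construction shows all its layers in the first round. We cancel the overlaps of each layer using points that add very little to any singleton value. These points create overlaps of their own, which we cancel at the preceding level. A final perturbation hides the remaining error from an exact oracle.

**Paper organization.** Section 2 fixes notation. Section 3 gives the algorithm and Section 4 proves the lower bound. Section 5 discusses two limits on improving the algorithm, and Section 6 covers related work.

## 2. Preliminaries

The ground set $N$ has $n$ elements, and logarithms are in base 2. We write $f_R(S)=f(R\cup S)-f(R)$ and $\mathtt{OPT}=\max_{|S|\le k}f(S)$. For a vector $x$, let $x(T)=\sum_{a\in T}x_a$.

A *coverage function* has the form
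$$f(S)=\sum_{\emptyset\ne T\subseteq N}w_T\,\mathbf 1[T\cap S\neq\emptyset],\qquad w_T\ge0 .$$
Each $T$ with $w_T>0$ represents a *point* of the universe, of weight $w_T$, covered by exactly the elements of $T$.

A function has *curvature* $\kappa\in[0,1]$ if $f_S(a)\ge(1-\kappa)f(a)$ whenever $a\notin S$. It is *$\mu$-homogeneous* if $f(a)\le(1+\mu)\mathtt{OPT}/k$ for every $a$. Both conditions get weaker as the parameter grows.

If $f$ is monotone and its singleton values are at most 1, then $\kappa f(S)+(1-\kappa)|S|$ has curvature $\kappa$. This operation is called *curvaturing* (Iyer et al., 2013; Balkanski & Singer, 2018b). It maps coverage functions to coverage functions.

**Definition.** *An algorithm is $r$-adaptive if it asks its value queries in $r$ batches, each determined by its random bits and the answers to earlier batches.*

Queries may have any size, and the output may depend on all the answers. The lower bound allows unlimited computation.

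## 3. The Algorithm

In this section $f$ is a $\mu$-homogeneous coverage function with curvature $\kappa$, and both parameters are given. We assume that $1/\epsilon\ge10$ is an integer and that $0<\mu\le\epsilon^{12}$. Set
$$b=\lfloor\mu^{-1/4}\rfloor\ge\epsilon^{-3},\qquad \tau=\left\lceil\frac{\ln n}{\epsilon\ln b}\right\rceil .$$

The first round queries the singletons. Unless $f$ is identically zero, we then scale it so that $\max_af(a)=1$. An optimal set $O$ of size $k$ satisfies $(1-\mu)k\le f(O)\le k$.

Following Sviridenko et al. (2015), we split off an additive part:
$$g(S)=f(S)-(1-\kappa)\sum_{a\in S}f(a).$$
The point covered only by $a$ has weight $f_{N\setminus a}(a)\ge(1-\kappa)f(a)$. Hence $g$ is a coverage function, with $g(a)\le\kappa$. In this section $w_T$ denotes the weights of $g$. Homogeneity bounds the overlap inside $O$:
$$\sum_Tw_T\,(|T\cap O|-1)_+=\sum_{o\in O}f(o)-f(O)\le\mu k. \tag{1}$$

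**Description of the algorithm.** The algorithm maintains a distribution $p$ on $N$. Each iteration draws a small sample $R$, which removes the points that $p$ covers heavily. It then measures the remaining overlaps
$$G_{aa'}=g_R(a)+g_R(a')-g_R(\{a,a'\})=\sum_{T\ni a,a',\ T\cap R=\emptyset}w_T .$$
The matrix $G$ is positive semidefinite and has nonnegative entries. The algorithm finds the fractional solution with the least overlap, subject to caps proportional to $p$. It then raises the weight of the elements that reach their cap.

> **Algorithm 1** OVERLAP-REWEIGHTING
>
> Set $y_a=1$ for all $a\in N$. For $t=1,\dots,\tau$:
>
> 1. Let $p=y/y(N)$. Put each $a$ in $R$ independently with probability $\min(1,kp_a/b)$.
> 2. In one round, compute $G$ and $A=\{a:f_R(a)\ge1-\epsilon\}$.
> 3. If $p(A)<b^{-2}$, set $H=A$ and $S_t=\emptyset$.
> 4. Otherwise, minimize $x^\top Gx$ over $x$ supported on $A$ with $x(A)=k$ and $0\le x_a\le b^2kp_a$. Set $H=\{a\in A:x_a=b^2kp_a\}$. Form $S_t$ from $k$ independent draws from $x/k$, and fill it up to size $k$ with the best remaining singletons.
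> 5. Multiply $y_a$ by $b$ for each $a\in H$.
>
> Query $S_1,\dots,S_\tau$ and return the best.

### 3.1. Reweighting

A subscript $t$ indicates the value in iteration $t$.

**Lemma 1.** *Every run satisfies $\sum_t|H_t\cap O|\le2\epsilon k\tau$.*

*Proof.* In both branches $p(H)\le b^{-2}$. So $y(N)$ grows by a factor of at most $1+1/b$ per iteration. An element that lies in $H$ in $j$ iterations therefore has $b^j\le ne^{\tau/b}$. This gives $j\le(\ln n+\tau/b)/\ln b\le2\epsilon\tau$. □

### 3.2. Homogeneity

Define the *defect* of an iteration as
$$\Delta=|O\setminus A|+b^2k\sum_{T\cap R=\emptyset}w_T\,(|T\cap O|-1)_+\,p(T).$$

**Lemma 2.** *For every $p$, we have $\mathbb E_R[\Delta]\le3\epsilon^2k$.*

*Proof.* By submodularity and monotonicity,
$$\epsilon|O\setminus A|\le\sum_{o\in O}(1-f_R(o))\le k-f_R(O)\le\mu k+f(R).$$
Since $\mathbb E f(R)\le\mathbb E|R|\le k/b$, we get $\mathbb E|O\setminus A|\le2k/(b\epsilon)\le2\epsilon^2k$.

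For each $T$,
$$kp(T)\Pr[T\cap R=\emptyset]\le kp(T)e^{-kp(T)/b}\le b.$$
By (1), the second term of $\Delta$ has expectation at most $b^3\mu k\le k/b\le\epsilon^2k$. □

**Lemma 3.** *If $\Delta_t+|H_t\cap O|\le5\epsilon k$, then $\mathbb E f(S_t)\ge(1-\kappa/e-13\epsilon)k$, where the expectation is over the draws in Step 4.*

*Proof.* The set $O'=(O\cap A)\setminus H$ has at least $(1-5\epsilon)k>0$ elements, so Step 4 was executed. Every $a\in A$ satisfies $\kappa-\epsilon\le g_R(a)\le\kappa$. Therefore
$$(\kappa-\epsilon)k\le\sum_{T\cap R=\emptyset}w_T\,x(T)\le\kappa k. \tag{2}$$

Let $\lambda=\min_{a\in A\setminus H}(Gx)_a$. If $x_{a'}>0$, then $(Gx)_{a'}\le\lambda$, since otherwise moving a little mass from $a'$ to a minimizer would lower the objective. Thus $x^\top Gx\le\lambda k$.

Using $|T\cap O|\le1+(|T\cap O|-1)_+$, the caps on $x$, and (2),
$$\lambda|O'|\le\sum_{o\in O}(Gx)_o=\sum_{T\cap R=\emptyset}w_T\,|T\cap O|\,x(T)\le\kappa k+\Delta .$$
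It follows that
$$\sum_{T\cap R=\emptyset}w_T\,x(T)^2=x^\top Gx\le\frac{\kappa+5\epsilon}{1-5\epsilon}\,k\le(\kappa+20\epsilon)k. \tag{3}$$

The function $(1-e^{-s})/s=\int_0^1e^{-su}du$ is convex. Its tangent at $s=1$ gives
$$1-e^{-s}\ge(2-3/e)s-(1-2/e)s^2\qquad(s\ge0).$$
The draws cover the point $T$ with probability at least $1-e^{-x(T)}$. So (2) and (3) give $\mathbb E g(S_t)\ge(\kappa(1-1/e)-7\epsilon)k$.

Finally, $|A|\ge(1-5\epsilon)k$, and every element of $A$ has value at least $1-\epsilon$. The filling step thus ensures $\sum_{a\in S_t}f(a)\ge(1-6\epsilon)k$. Adding the two parts of $f$ proves the lemma. □

**Theorem 1.** *Let $1/\epsilon\ge10$ be an integer and let $0<\mu\le\epsilon^{12}$. On every $\mu$-homogeneous coverage function with curvature $\kappa$, Algorithm 1 has expected ratio at least $1-\kappa/e-14\epsilon$. It runs in polynomial time and uses $O\big(1+\frac{\log n}{\epsilon\log(1/\mu)}\big)$ rounds.*

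*Proof.* By Lemma 2 and Markov's inequality, $\sum_t\Delta_t\le3\epsilon k\tau$ with probability at least $1-\epsilon$. In that event Lemma 1 shows that some iteration meets the hypothesis of Lemma 3. The first such iteration is determined independently of the draws in Step 4. Since $\mathtt{OPT}\le k$, the ratio follows. There are $\tau+2$ rounds, and each iteration solves at most one convex quadratic program. □

## 4. Lower Bound

We first build a gadget that cancels overlaps. We then apply it along a random hierarchy, and finally pass from approximate to exact answers.

### 4.1. Masking overlaps

Call a function on $\mathbb R_{\ge0}^M$ *smooth* if it is a finite sum
$$h(x)=\sum_\rho\nu_\rho\big(1-e^{-\langle\rho,x\rangle}\big),\qquad \rho\in\mathbb R^M_{\ge0},\ \nu_\rho\ge0 .$$
Its *weight* is $\sum_\rho\nu_\rho$. Its *slope* in coordinate $v$ is $\sum_\rho\nu_\rho\rho_v$. Its *rate* is the largest coordinate of any $\rho$ in the sum.

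If $x_v=|S\cap C_v|$ for disjoint sets $C_v$, then $h$ is a coverage function of $S$. To see this, let each element of $C_v$ cover a point of weight $\nu_\rho$ independently with probability $1-e^{-\rho_v}$, and take expectations. The value of one element of $C_v$ is at most the slope in coordinate $v$.

The next lemma replaces the nonlinear part of an unknown smooth function by a fixed function, at a small cost in slope.

**Lemma 4.** *Let $M,d\ge1$ be integers, let $\theta,q>0$ satisfy $\zeta:=M\theta/q\le1/4$, and put $\eta=40d\zeta$. There is a smooth function $P$, depending only on $M,d,\theta,q$, with the following properties.*

1. *Its rate is at most $d^2q$, and all its slopes equal one number $\sigma\le\eta$.*
2. *For every smooth $h$ with rate at most $\theta$ and slopes $s_1,\dots,s_M\le2$, there is a smooth $m$, with slopes at most $2\eta$ and weight at most $2M\eta/q$, such that*
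$$\big|h(x)+m(x)-\langle s,x\rangle-P(x)\big|\le4\cdot2^{-d}\,\|x\|_1\qquad\text{for all }x\in\big[0,\tfrac1{2dq}\big]^M .$$

*Proof.* We interpolate in the rate.

**One coordinate.** Let $q_i=i^2q$ for $0\le i\le d$, and let $L_0,\dots,L_d$ be the Lagrange basis polynomials for these nodes. With products over $1\le j\le d$, and for $i\ge1$,
$$L_0(\rho)=\prod_j\Big(1-\frac\rho{q_j}\Big),\qquad L_i(\rho)=\beta_i\frac\rho{q_i}\prod_{j\ne i}\Big(1-\frac\rho{q_j}\Big),$$
where
$$|\beta_i|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le2 .$$
Let $\ell(\rho,x)=\sum_{i=0}^dL_i(\rho)e^{-q_ix}$. For $0\le\rho\le\theta$ and $0\le x\le1/(2dq)$, the interpolation remainder formula gives
$$|e^{-\rho x}-\ell(\rho,x)|\le\frac{x^{d+1}}{(d+1)!}\,\rho\,q^d(d!)^2\le\rho x\,(dqx)^d\le2^{-d}\rho x. \tag{4}$$
Since $\rho x\le1/2$, this implies $|\ell(\rho,x)|\le e^{-\rho x}+\rho x/2\le1$. Dividing (4) by $\rho$, letting $\rho\to0$, and using $\sum_iL_i=1$ gives
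$$\Big|x-\sum_{i\ge1}\frac{\beta_i}{q_i}(1-e^{-q_ix})\Big|\le2^{-d}x. \tag{5}$$

**All coordinates.** For a nonzero $\mathbf i\in\{0,\dots,d\}^M$, put
$$E_{\mathbf i}(x)=1-\exp\Big(-\sum_vq_{i_v}x_v\Big),\qquad L_{\mathbf i}(\rho)=\prod_vL_{i_v}(\rho_v).$$
Let $L^\circ_{\mathbf i}(\rho)=\beta_{i_v}\rho_v/q_{i_v}$ if $\mathbf i$ has support $\{v\}$, and let $L^\circ_{\mathbf i}=0$ if its support is larger.

We have $\sum_{\mathbf i}L_{\mathbf i}(\rho)E_{\mathbf i}(x)=1-\prod_v\ell(\rho_v,x_v)$. By (4) and $|\ell|\le1$, this is within $2^{-d}\langle\rho,x\rangle$ of $1-e^{-\langle\rho,x\rangle}$. By (5), $\sum_{\mathbf i}L^\circ_{\mathbf i}(\rho)E_{\mathbf i}(x)$ is within the same distance of $\langle\rho,x\rangle$. Hence the numbers $c_{\mathbf i}=\sum_\rho\nu_\rho(L_{\mathbf i}(\rho)-L^\circ_{\mathbf i}(\rho))$ satisfy
$$\Big|h(x)-\langle s,x\rangle-\sum_{\mathbf i}c_{\mathbf i}E_{\mathbf i}(x)\Big|\le2\cdot2^{-d}\langle s,x\rangle\le4\cdot2^{-d}\|x\|_1. \tag{6}$$

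**A bound that does not depend on $h$.** Let
$$u_{\mathbf i}=\frac2\theta\prod_{v:\,i_v\ne0}\frac{2\theta}{q_{i_v}} .$$
Suppose $\mathbf i$ has at least two nonzero coordinates. We have $|L_0|\le1$ and $|L_i(\rho_v)|\le2\rho_v/q_i$. Applying the slope bound in one of these coordinates and the rate bound in the others gives $|c_{\mathbf i}|\le u_{\mathbf i}$. In this case set $p_{\mathbf i}=u_{\mathbf i}$.

Suppose $\mathbf i$ has one nonzero coordinate. Then $L_{\mathbf i}$ equals $L^\circ_{\mathbf i}$ times a product of factors $1-\rho_v/q_j$ over distinct pairs $(v,j)$. Since $\sum_jj^{-2}\le2$, this product lies in $[1-2\zeta,1]$. So $|c_{\mathbf i}|\le2\zeta u_{\mathbf i}$, and we set $p_{\mathbf i}=2\zeta u_{\mathbf i}$.

Now define
$$P=\sum_{\mathbf i}p_{\mathbf i}E_{\mathbf i},\qquad m=\sum_{\mathbf i}(p_{\mathbf i}-c_{\mathbf i})E_{\mathbf i}.$$
Both functions are smooth with rate at most $d^2q$, and (6) is the required estimate. By symmetry all slopes of $P$ are equal, and
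$$\sigma=4d\Big[2\zeta+\Big(1+\sum_{j=1}^d\frac{2\theta}{q_j}\Big)^{M-1}-1\Big]\le4d\,(2\zeta+e^{4\zeta}-1)\le40d\zeta .$$
The slopes of $m$ are at most $2\sigma$. Every rate vector of $m$ has a coordinate of size at least $q$, so its weight is at most $2M\sigma/q$. □

### 4.2. The hard functions

Fix integers $r,d\ge1$ and $\Lambda\ge500d^3$. Put
$$a_t=\Lambda^{4^{r-t}}\quad(0\le t\le r),\qquad a_{r+1}=1,\qquad k=a_0 .$$
Note that $\sum_{t=0}^r1/a_t\le2/\Lambda$. We work on a set $V_0$ of $k^2\le n$ elements.

**The hierarchy.** Level $t$ consists of $a_t^2$ disjoint *cells* of size $z_t=k/a_t$, and $V_t$ is their union. The cells of level 0 are the singletons. For $1\le t\le r+1$, order the cells of level $t-1$ uniformly at random, keep the first $a_ta_{t-1}$, and merge these in consecutive groups of $a_{t-1}/a_t$.

Level $r+1$ is a single cell $O$ of size $k$. Let $x^t(S)$ be the vector of intersection sizes of $S$ with the cells of level $t$.

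**The masks.** Put $\theta_t=a_t/k$. For $1\le t\le r$, apply Lemma 4 with
$$M=a_t^2,\qquad\theta=\theta_t,\qquad q=\theta_{t-1}/d^2 .$$
Since $a_{t-1}=a_t^4$, we have $\zeta=d^2/a_t\le1/4$. We obtain a function $P_t$ of $x^t$, with rate at most $\theta_{t-1}$ and common slope $\sigma_t\le40d^3/a_t$. The box in the lemma becomes
$$\|x^t(S)\|_\infty\le d\,z_{t-1}/2. \tag{7}$$

Set $P_{r+1}=0$, $\sigma_{r+1}=0$, $\lambda_{r+1}=1$, and $\lambda_t=\lambda_{t+1}+\sigma_{t+1}$. Then $1\le\lambda_t\le1+80d^3/\Lambda\le2$. For $0\le t\le r$, the layer $V_t\setminus V_{t+1}$ receives the function
$$U_t(S)=\frac{\lambda_t}{\theta_t}\Big(1-e^{-\theta_t|S\cap(V_t\setminus V_{t+1})|}\Big).$$

For $1\le t\le r$, the sum $U_t+P_{t+1}$ is a smooth function of $x^t$ with rate at most $\theta_t$. Its slope is $\lambda_t$ on cells outside $V_{t+1}$ and $\sigma_{t+1}$ on cells inside it. Let $m_t$ be the function that Lemma 4 supplies for this sum. It has slopes at most $80d^3/a_t$ and weight at most $80d^5k/a_t^3\le k/a_t$. Both $U_t$ and $m_t$ are determined by levels $0,\dots,t+1$.

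**The objective.** Define
$$\varphi(S)=|S\cap O|+U_0(S)+\sum_{t=1}^r\big(U_t(S)+m_t(S)\big).$$
The terms after the first have total weight at most $\sum_{t=0}^r3k/a_t\le6k/\Lambda$. Each element lies in $O$ or in exactly one layer, so $\varphi(a)\le1+240d^3/\Lambda$.

To make large queries uninformative, let
$$F(S)=2k-e^{-d|S|/(\Lambda k)}\big(2k-\varphi(S)\big).$$
This is again a coverage function. Add an uncovered point to $\varphi$ to bring its total weight to $2k$. Then give each element an extra independent chance $1-e^{-d/(\Lambda k)}$ of covering each point.

Since $\varphi(S)\le F(S)\le\varphi(S)+2d|S|/\Lambda$, we have
$$F(a)\le1+\frac{242d^3}\Lambda,\qquad F(O)\ge k,\qquad F(S)\le|S\cap O|+\frac{8dk}\Lambda\ \text{ if }|S|\le k. \tag{8}$$

**Lemma 5.** *For each $1\le t\le r$ there is a set function $F_t$, determined by levels $0,\dots,t$, with the following property. Fix levels $0,\dots,t-1$ and a set $S\subseteq V_0$. With probability at least $1-3n2^{-d/2}$ over the remaining levels,*
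$$|F(S)-F_t(S)|\le4n^22^{-d}.$$

*Proof.* Let $K_j(S)=\lambda_j|S\cap V_j|+P_j(x^j(S))$, so that $K_{r+1}(S)=|S\cap O|$. Put
$$\varphi_t=K_t+U_0+\sum_{j=1}^{t-1}(U_j+m_j).$$
This function is determined by levels $0,\dots,t$. If $|S|\le\Lambda k$, define $F_t(S)$ by the formula for $F$ with $\varphi_t$ in place of $\varphi$. Otherwise let $F_t(S)=2k$. In the second case the error is at most $2ke^{-d}$, so assume $|S|\le\Lambda k$.

If (7) holds at level $j$, then Lemma 4 and $\lambda_j=\lambda_{j+1}+\sigma_{j+1}$ give
$$\big|K_{j+1}(S)+U_j(S)+m_j(S)-K_j(S)\big|\le4n2^{-d}.$$
If (7) holds at all levels $j=t,\dots,r$, these inequalities telescope to $|\varphi(S)-\varphi_t(S)|\le4rn2^{-d}$, which suffices.

It remains to bound the probability that (7) fails. Condition on the levels below $j$ and fix the index $v$ of a cell of level $j$. Then $Y=x^j_v(S)/z_{j-1}$ is a sum of numbers in $[0,1]$ sampled without replacement, and
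$$\mathbb EY\le\frac{|S|}{z_{j-1}a_{j-1}a_j}=\frac{|S|}{ka_j}\le1 .$$
For a continuous convex function of such a sum, the expectation is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). As $2^y\le1+y$ on $[0,1]$, we get $\mathbb E\,2^Y\le e$. So $\Pr[Y>d/2]\le3\cdot2^{-d/2}$. Levels $1,\dots,r$ have at most $n$ cells in total, and a union bound finishes the proof. □

### 4.3. Exact answers

An algorithm with an exact oracle might read the hierarchy from the small error in Lemma 5. We prevent this by adding a random function that is, with high probability, a coverage function of negligible weight.

Given a query bound $Q\ge2$, set
$$D=\lceil8(\log n+2)\ln(2Q)\rceil,\qquad B=(2n+1)^D .$$
Let $\mathcal T$ consist of the nonempty subsets of $V_0$ of size at most $D$, so that $|\mathcal T|\le B$. Define
$$\chi(S)=\big(\mathbf 1[T\cap S\ne\emptyset]\big)_{T\in\mathcal T},\qquad Z(S)=\langle\xi,\chi(S)\rangle ,$$
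where the $\xi_T$ are independent Gaussians with mean $B^{-2}$ and standard deviation $B^{-3}$.

**Lemma 6.** *Let $S_1,\dots,S_j\subseteq V_0$ be distinct and nonempty, with $j\le Q$. For each $i$ there is a vector $c$ with $\|c\|_1\le B$, $\langle c,\chi(S_i)\rangle=1$, and $\langle c,\chi(S_l)\rangle=0$ for all $l\ne i$.*

*Proof.* Choose $s$ uniformly from $\{1,\dots,\lceil\log n\rceil+1\}$, and put each element in a set $R$ with probability $2^{-s}$. For every nonempty $Y$, one choice of $s$ has $1/4<|Y|2^{-s}\le1/2$. Hence $\Pr[|R\cap Y|=1]\ge1/(8(\log n+2))$.

By a union bound, there are $R_1,\dots,R_D$ such that each of the sets $S_i$ and $S_i\triangle S_l$, for $l\ne i$, meets some $R_u$ in exactly one element. The function
$$\pi(X)=\prod_{u=1}^D\big(1-|R_u\cap(X\triangle S_i)|\big)$$
then equals 1 at $S_i$. It vanishes at $\emptyset$ and at every other $S_l$.

Each factor is affine in the variables $\mathbf 1[a\notin X]$, and its coefficients have absolute sum at most $2n+1$. So $\pi(X)=\sum_{|T|\le D}\pi_T\mathbf 1[T\cap X=\emptyset]$ with $\sum_T|\pi_T|\le B$. Since $\pi(\emptyset)=0$, the vector $c=(-\pi_T)_{T\in\mathcal T}$ satisfies $\langle c,\chi(X)\rangle=\pi(X)$. □

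**Lemma 7.** *Suppose a deterministic algorithm adaptively queries at most $Q$ distinct nonempty sets. One oracle answers a query $S$ with $u+Z(S)$, and another with $u'+Z(S)$. Here $u$ and $u'$ are fixed functions of $S$ and the preceding transcript, with $|u-u'|\le\gamma$ always. Then the two transcripts have total variation distance at most $\gamma Q^2B^6$.*

*Proof.* Fix a common transcript of $j-1$ answers. It determines $S_1,\dots,S_j$. Under either oracle, conditioning on it amounts to fixing the linear forms $Z(S_1),\dots,Z(S_{j-1})$.

Let $\sum_{i<j}y_i\chi(S_i)$ be the orthogonal projection of $\chi(S_j)$ onto the span of the earlier vectors. By Lemma 6, the distance from $\chi(S_j)$ to this span is at least $1/B$. The same lemma gives $|y_i|\le B\|\chi(S_j)\|_2\le B^2$.

The next answer is therefore Gaussian under both oracles, with a common standard deviation of at least $B^{-4}$. The two means differ by at most $\gamma(1+\sum_i|y_i|)\le\gamma QB^2$. So the two conditional laws are within distance $\gamma QB^6$. Coupling the answers one at a time proves the lemma. □

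### 4.4. The main theorem

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $n,Q\ge2$, $r\ge1$ and $\kappa\in[0,1]$, and suppose that*
$$\delta:=C\,(\log^2n\,\log Q)^3\,n^{-1/(2\cdot4^r)}\le1 .$$
*Then there is a cardinality bound $k\le\sqrt n$ with this property. For every randomized $r$-adaptive algorithm making at most $Q$ queries, there is a $\delta$-homogeneous coverage function $f$ on $n$ elements, with curvature $\kappa$, on which its output $S$ satisfies*
$$\mathbb E f(S)\le(1-\kappa+\delta)\,\mathtt{OPT}.$$
*The function $f$ has at most $2^{O(\log^2n\log Q)}$ points.*

*Proof.* Let $d$ be the least integer with $2^{d/2}\ge6n^3Q^2B^6$, so that $d=O(\log^2n\log Q)$. Let $\Lambda=\lfloor n^{1/(2\cdot4^r)}\rfloor$. For large $C$, the hypothesis gives $\Lambda\ge500d^3$, so Section 4.2 applies. Elements outside $V_0$ cover nothing and can be ignored.

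**The instance.** We first shrink the universe. Sample $4^d$ points of $F$, including the uncovered part, in proportion to weight, and give each sample weight $2k/4^d$. By Hoeffding's inequality and a union bound over the at most $2^n$ sets, some outcome $\tilde F$ satisfies
$$|\tilde F-F|\le2k\sqrt n\,2^{-d}\le2n2^{-d}\le1/n$$
everywhere. Fix one such $\tilde F$ for each hierarchy. With $\omega=250d^3/\Lambda\le1/2$, define
$$f_0=\tilde F+Z,\qquad f(S)=\kappa\,\frac{f_0(S)}{1+\omega}+(1-\kappa)|S|\qquad(S\subseteq V_0).$$

Let $\mathcal E$ be the event that every $\xi_T$ lies in $[0,2B^{-2}]$. By Chebyshev's inequality, $\Pr[\mathcal E]\ge1-1/B\ge1/2$. On $\mathcal E$, the function $Z$ is coverage and has total weight at most $2/B$. So $f$ is a coverage function with at most $4^d+B+n$ points.

On $\mathcal E$, (8) gives $f_0(a)\le1+\omega$ and $f_0(O)\ge k-1/n$. Hence $f$ has curvature $\kappa$, its singleton values are at most 1, and $\mathtt{OPT}\ge k/(1+2\omega)$. In particular, $f$ is $2\omega$-homogeneous.

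**An ideal run.** We may give the algorithm access to $f_0$, from which it can compute $f$. Assume that it never repeats a query, never queries $\emptyset$, and obeys its query, round and cardinality limits on every transcript.

In the *ideal run*, a query $S$ in round $t$ is answered by $F_t(S)+Z(S)$. Given $\xi$ and the random bits, the queries of round $t$ then depend only on levels $0,\dots,t-1$. The output depends only on levels $0,\dots,r$. Given these levels, each element lies in $O$ with probability at most $1/\Lambda$. So the ideal output satisfies $\mathbb E|S\cap O|\le k/\Lambda$.

**Comparison with the real run.** Let $\gamma=6n^22^{-d}$. Call a query $S$ in round $t$ *bad* if $|\tilde F(S)-F_t(S)|>\gamma$. By Lemma 5, the ideal run makes a bad query with probability at most $3nQ2^{-d/2}\le1/n$.

Consider a hybrid run that answers bad queries by $\tilde F(S)+Z(S)$ and all other queries as the ideal run does. It agrees with the ideal run until the first bad query. For each fixed hierarchy and choice of random bits, Lemma 7 puts it within distance $\gamma Q^2B^6\le1/n$ of the real run. The real output therefore satisfies
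$$\mathbb E|S\cap O|\le k/\Lambda+2k/n\le3k/\Lambda .$$

Conditioning on $\mathcal E$ at most doubles this expectation. So we can fix a hierarchy and a vector $\xi$ in $\mathcal E$ for which $\mathbb E|S\cap O|\le6k/\Lambda$ over the random bits alone. By (8),
$$\frac{\mathbb E f(S)}{\mathtt{OPT}}\le(1+2\omega)\big(1-\kappa+O(d/\Lambda)\big)=1-\kappa+O(d^3/\Lambda).$$
For large $C$, both this error term and $2\omega$ are at most $\delta$. □

For fixed $r$, the bound on the ratio is $1-\kappa+n^{-\Omega(1)}$ even when $Q=2^{n^{1/(12\cdot4^r)}}$. Combining the two theorems gives the threshold.

**Corollary 1.** *Fix $\kappa\in(0,1]$ and a function $\mu(n)\ge0$. Consider $\mu(n)$-homogeneous coverage functions with curvature $\kappa$ and universes of unrestricted size.*

1. *Suppose $\mu(n)\le n^{-c}$ for some $c>0$ and all large $n$. For every fixed $\epsilon>0$, a polynomial-time algorithm has expected ratio at least $1-\kappa/e-\epsilon$ in $O(1+1/(c\epsilon))$ rounds.*
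2. *Otherwise, for every fixed $\epsilon>0$, no algorithm with constantly many rounds and polynomially many queries has expected ratio at least $1-\kappa+\epsilon$ for all large $n$.*

*Proof.* The first part is Theorem 1 with homogeneity parameter $n^{-c}$ and a rescaled $\epsilon$. For the second part, fix $r$. There are infinitely many $n$ with $\mu(n)>n^{-1/(4\cdot4^r)}$. For all large such $n$, Theorem 2 applies with $\delta<\min(\mu(n),\epsilon)$. □

**Corollary 2.** *Fix $\epsilon>0$ and let $0<\mu\le1$. Suppose an algorithm with polynomially many queries has expected ratio at least $1-\kappa+\epsilon$ on all $\mu$-homogeneous coverage functions with curvature $\kappa$. Then its number of rounds is at least*
$$\frac12\log\frac{\log n}{\log(1/\mu)+\log\log n}-O(1).$$

*Proof.* Theorem 2 forces $\delta\ge\min(\mu,\epsilon)$. This means $n^{1/(2\cdot4^r)}=O(\log^9n/\mu)$. Take logarithms twice. □

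For $\mu\ge1/\mathrm{polylog}(n)$, this is $(\frac12-o(1))\log\log n$ rounds.

## 5. Limits of Homogeneity

**The algorithm needs coverage.** A rescaling of the layered instance of Balkanski & Singer (2018a) is exactly homogeneous. We include it to show that Theorem 1 fails for general submodular functions.

**Proposition 1.** *Let $r=\lfloor\log n/(6\log\log n)\rfloor$. Every $r$-adaptive algorithm with polynomially many queries has expected ratio at most $1-\kappa+O(1/\log n)$ on some $0$-homogeneous monotone submodular function with curvature $\kappa$.*

*Proof.* Let $L=\lceil\log n\rceil$ and $k=L^4$. Fix $V_0$ and choose a uniformly random chain $V_0\supset\dots\supset V_{r+1}=O$ with $|V_t|=kL^{5(r+1-t)}$. This fits in $N$ for large $n$, and the other elements have no value. For $S\subseteq V_0$, put
$$f_0(S)=\min\Big\{k,\ \frac{|S|}L+\Big(1-\frac1L\Big)\Big(|S\cap O|+\sum_{t=0}^r\min\{|S\cap(V_t\setminus V_{t+1})|,L^2\}\Big)\Big\}.$$
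This function is monotone and submodular. Its singleton values are 1, and $f_0(O)=k$.

Sets of size at least $L^5$ have value $k$. A smaller set chosen from knowledge of $V_0,\dots,V_{t-1}$ has $|S\cap V_t|\le L^2$, except with probability $3\cdot2^{-L^2}$. In that case its value is determined by $V_0,\dots,V_t$.

So, except with probability $n^{-\omega(1)}$, the run agrees with one whose output depends only on $V_0,\dots,V_r$. That output has expected value at most $k/L+k/L^5+(r+1)L^2=O(k/L)$. Curvaturing $f_0$ finishes the proof. □

**The ratio is optimal in polynomial time.** Feige's (1998) reduction shows that, for every $\epsilon>0$, the following two cases are NP-hard to distinguish for systems of equal-size sets:

- some $k$ sets partition the universe;
- every $k$ sets cover at most a $1-1/e+\epsilon$ fraction of it.

Normalize the singleton values to 1 and apply curvaturing. The first case gives a $0$-homogeneous coverage function with optimum $k$. The second gives optimum at most $(1-\kappa/e+\epsilon)k$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm beats $1-\kappa/e$ by a constant, even at $\mu=0$.

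Theorem 3 of Balkanski & Singer (2018b) states a ratio that tends to 1 as $\mu\to0$, for every $\kappa<1$. Under the same complexity assumption, it cannot hold as stated for $0<\kappa<1$. We do not use it.

## 6. Related Work

**Adaptivity.** For monotone submodular functions and fixed $\epsilon$, a ratio of $1-1/e-\epsilon$ is attainable in $O(\log n)$ rounds (Balkanski et al., 2019; Ene & Nguyen, 2019; Fahrbach et al., 2019). Li et al. (2020) show that the number of rounds must grow polynomially as $\epsilon\to0$. The idea of revealing one layer per round is due to Balkanski & Singer (2018a), and its combination with curvaturing to Balkanski & Singer (2018b).

Among special classes, Kupfer et al. (2020) treat gross substitutes, with a multi-round lower bound for feasible queries. Cervenjak et al. (2023) give faster parallel algorithms for a class that includes coverage with bounded frequencies. Homogeneity does not bound frequencies.

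**Lower bounds for coverage.** The closest construction is that of Balkanski et al. (2017), who show that coverage functions cannot be optimized from samples. They combine symmetric coverage functions with signed coefficients so that good and bad parts agree on small sets, and they mask large sets. Lemma 4 develops the first idea into a multivariate statement with a common dominating function $P$. This is what allows us to iterate the construction and to control homogeneity.

Such cancellations go back to approximate inclusion–exclusion (Linial & Nisan, 1990), and quadratically spaced nodes appear in Špalek (2008). Horel & Singer (2016) and Bateni et al. (2017) prove lower bounds for approximate coverage oracles. Chakrabarty & Huang (2012) fit a coverage function to a limited set of exact answers, which is related in purpose to Section 4.3. The polynomial in Lemma 6 is the probabilistic polynomial for OR (Beigel et al., 1991; Tarui, 1993).

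**Curvature and reweighting.** The ratio $1-\kappa/e$ and the additive decomposition are from Sviridenko et al. (2015). The potential argument in Lemma 1 follows Clarkson (1995).
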